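# Moment-Assisted Machine: How Many Margin Moments Does It Take to Beat SVM?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Large margin Distribution Machine (LDM) supplements the per-example constraints of the support vector machine (SVM) with two moments of the margin distribution. We ask what moments add to a sample. A learner receives $m$ examples and the exact first $k$ population moments of the margin of every linear classifier. For data separable with margin $\gamma$, we show that the minimax error is $\min\{1/M,\ e^{-2ka}/\sqrt M\}$ up to a factor polynomial in $ka$, where $M=\gamma^2m$ and $a\approx\sqrt\gamma$ is explicit. The SVM rate therefore cannot be beaten until $k$ reaches a sharp threshold, $\ln M/(4a)$. When a fraction $\nu$ of the data violates the margin, we determine the order of the threshold for every $\nu$. For $\nu=m^{-\alpha}$ with $0<\alpha\le1$, it is $(1+O(\gamma))\ln(1/\nu)/(\pi\gamma)$. The upper bounds come from the Moment-Assisted Machine (MAM), which uses the moments as control variates.

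## 1 Introduction

The worst-case behavior of SVM is well understood. If the data lie in the unit ball and are separable with margin $\gamma$, then $m$ examples give error $O(1/M)$ with $M=\gamma^2m$ [17, 7], and no learner does better. If a fraction $\nu$ of the distribution violates the margin, the optimal excess error is $\sqrt{\nu/M}+1/M$ up to a logarithm [5, 9].

Another line of work argues that the whole margin distribution matters more than the smallest margin [6]. Zhang and Zhou [19] built LDM on this view, keeping the constraints of SVM and adding the margin mean and variance to its objective. Later work tried related statistics [20, 13]. LDM thus draws on two kinds of information, individual examples and moments. Because it computes the moments from the same examples, their separate value is hidden.

In this paper, we isolate that value by giving the learner the *exact* first $k$ margin moments along with its sample. We find that moments are worth only a constant factor up to a threshold. Beyond it, they multiply the sampling error $1/\sqrt M$ by an exponentially small factor.

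| Data | Number of moments needed to improve the rate |
|---|---|
| Separable | $(1+o(1))\dfrac{\ln M}{4a}$, where $\tanh^2a=\dfrac{\gamma}{\sqrt{1-\gamma^2}}$ |
| $\nu=m^{-\alpha}$, $0<\alpha\le1$ | $(1+O(\gamma)+o(1))\dfrac{\ln(1/\nu)}{\pi\gamma}$ |
| Any $\nu$ | $\Theta\Big(\dfrac{\ell}{\sqrt\gamma}+\dfrac{\ell^2}{\gamma\ln(e/\nu)}\Big)$, where $\ell=\ln(e\min\{M,1/\nu\})$ |

In particular, even the exact margin mean and variance leave the minimax rates unchanged.

Section 2 fixes the model and collects tools. Section 3 constructs MAM and proves the lower bounds. Section 4 locates the thresholds. Earlier work is discussed in Section 5, and Section 6 closes the paper.

## 2 Preliminaries

Let $\phi(x)\in\mathbb R^d$ be a feature vector of norm at most one, with label $y\in\{\pm1\}$. Put $z=y\phi(x)$, so that the margin of $w$ is $w^\top z$. Let $\mathcal D$ be the law of $z$ and $S$ an i.i.d. sample of size $m$. We write $E_{\mathcal D}$ and $E_S$ for population and sample averages, and $\mathbb E$ for expectation over $S$ and the learner's randomness. Define
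$$R(w)=\Pr\nolimits_{\mathcal D}(w^\top z\le0),\qquad \mathrm{opt}=\min_{\|w\|\le1}\Pr\nolimits_{\mathcal D}(w^\top z<\gamma),$$
and let $w^*$ be a unit minimizer.

An *order-$k$ learner* receives $S$ and the functions $w\mapsto E_{\mathcal D}(w^\top z)^j$ for $j\le k$, and returns a vector $\hat w$. By polarization, it knows the mean of every polynomial in $z$ of degree at most $k$. It may be randomized, knows $\gamma$ and $\nu$, and has no computational limit. LDM is an order-2 learner whether it uses empirical or population moments. We study
$$\varepsilon_k(\nu)=\sup_d\ \inf_{\text{learner}}\ \sup_{\mathcal D:\ \mathrm{opt}\le\nu}\big(\mathbb ER(\hat w)-\mathrm{opt}\big),$$
which is nonincreasing in $k$.

Throughout, $k\ge1$, $0<\gamma\le1/2$, $0\le\nu\le1$ and $M=\gamma^2m\ge1$. The letters $c,C$ denote positive universal constants. We put
$$\beta=\sqrt{1-\gamma^2},\qquad \rho=\gamma/\beta,\qquad a_b=\operatorname{artanh}\sqrt b,\qquad a=a_\rho<1,$$
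$$B=\sqrt{\nu/M}+1/M,\qquad L=\ln(e/\nu),\qquad \ell=\min\{L,\ln(eM)\},$$
$$h=\max\{\gamma,\min\{1,L/k\}\},\qquad \Gamma=k\sqrt{\gamma h}.$$
Note that $\sinh^2a_b=b/(1-b)$ and $B\asymp e^{-\ell/2}/\sqrt M$.

**Bounds without moments.** When $\mathrm{opt}=0$, hard-margin SVM has error at most $C(\gamma^{-2}+\ln(1/\delta))/m$ with probability $1-\delta$ [7]. Hence
$$\varepsilon_k(0)\le C/M.\tag{1}$$
By [9, Theorem 2], with probability $1-\delta$, every unit $w$ and every $\theta\in[m^{-1/2},1]$ satisfy
$$R(w)\le x+C\sqrt{x\Big(\frac{\ln(e/x)}{\theta^2m}+\frac{\ln(e/\delta)}m\Big)}+C\frac{\ln(e\theta^2m)}{\theta^2m}+C\frac{\ln(e/\delta)}m,$$
where $x$ is the fraction of $S$ with margin at most $\theta$. Take $\theta=\gamma/2$ and choose $w$ to minimize $x$, so that $\mathbb Ex\le\mathrm{opt}$. Integration over $\delta$, with the Cauchy–Schwarz and Jensen inequalities, gives the following bound, which is trivial for $M<4$:
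$$\varepsilon_k(\nu)\le C\big(\sqrt{\nu L/M}+\ln(eM)/M\big)\le C\ell B.\tag{2}$$

**Uniform deviations.** If $f$ is $\Lambda$-Lipschitz, symmetrization and contraction [11] give
$$\mathbb E\sup_{\|w\|\le1}|(E_S-E_{\mathcal D})f(w^\top z)|\le4\Lambda/\sqrt m.\tag{3}$$
If also $0\le f\le1$, writing a product as a difference of squares and contracting again gives
$$\mathbb E\sup_{\|w\|,\|v\|\le1}\big|(E_S-E_{\mathcal D})[(w^\top z-\gamma)f(v^\top z)]\big|\le C(1+\Lambda)/\sqrt m.\tag{4}$$

**Polynomials.** Let $T_k,U_k$ be the Chebyshev polynomials. For $0<b<1$ put
$$P_b(t)=T_k\Big(\frac{1+b-2t}{1-b}\Big),\qquad \kappa_b=-P_b'(b)=\frac{2k^2}{1-b}.$$
We use these classical facts [14].

- $P_b$ is convex and decreasing on $(-\infty,b]$, with $P_b(b)=1$ and $P_b(0)=\cosh 2ka_b$.
- On $[b,1]$ we have $|P_b|\le1$, $|P_b'|\le\kappa_b$ and $|P_b''|\le\kappa_b^2/3$.
- If $\deg p\le k$ and $|p|\le1$ on $[b,1]$, then $|p(0)|\le P_b(0)$.

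An *extrapolation rule* for $t_0$ is a finitely supported signed measure $\lambda$ with $p(t_0)=\int p\,d\lambda$ whenever $\deg p\le k$. Finite-dimensional separation and Carathéodory's theorem give the following duality.

**(D)** Let $g>0$ be continuous on an infinite compact set $F\subset\mathbb R$. Suppose that $\deg p\le k$ and $|p|\le g$ on $F$ imply $|p(t_0)|\le W$. Then $t_0$ has an extrapolation rule on $F$ with $\int g\,d|\lambda|\le W$.

## 3 MAM

We first formulate the machine, then construct its ingredients, and finally show how close it is to optimal.

### 3.1 Formulation

Split a loss as $\psi=p-r$, where $p$ is a polynomial of degree at most $k$. The moments evaluate $p$ exactly, so only the remainder $r$ has to be estimated. MAM solves
$$\min_{\|w\|\le1}\ E_{\mathcal D}\,p(w^\top z)-E_S\,r(w^\top z).\tag{5}$$
As in LDM, the objective has a moment term and a per-example term.

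**Theorem 1.** *Suppose that on $[-1,1]$ the function $r$ is $\Lambda$-Lipschitz and $\psi(t)\ge\mathbf 1[t\le0]$. Then a solution of (5) satisfies*
$$\mathbb ER(\hat w)\le E_{\mathcal D}\psi(w^{*\top}z)+8\Lambda/\sqrt m.$$

**Proof.** The objective equals $E_{\mathcal D}\psi+(E_{\mathcal D}-E_S)r$. Compare its values at $\hat w$ and $w^*$, and apply (3) twice. ∎

### 3.2 Construction

#### 3.2.1 Separable Case

To obtain the exact exponent for every $\gamma$, we also need a variant of (5). Put $\kappa=\kappa_\rho\le5k^2$ and
$$\sigma(t)=\frac{1-P_\rho(t)}{t-\rho}=-\int_0^1P_\rho'\big(\rho+s(t-\rho)\big)\,ds.$$
This is a polynomial of degree $k-1$. On $[\rho,1]$ it satisfies $0\le\sigma\le\kappa$ and $|\sigma'|\le\kappa^2/6$. On $[-1,\rho]$ it is nonincreasing, and $\sigma(\rho)=\kappa$.

Let $\bar\sigma(t)=\sigma(\max\{t,\rho\})$ and $\tau=\sigma-\bar\sigma$. Then $\tau$ is nonnegative, nonincreasing, and zero on $[\rho,1]$. The variant is the convex program
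$$\min_{\|w\|\le\beta}G(w),\qquad G(w)=\max_{\|v\|=1}\Big\{E_S[(w^\top z-\gamma)\bar\sigma(v^\top z)]-E_{\mathcal D}[(w^\top z-\gamma)\sigma(v^\top z)]\Big\}.\tag{6}$$
It uses only moments of order at most $k$.

**Theorem 2.** *We have*
$$\varepsilon_k(0)\le C\min\Big\{\frac1M,\ \frac{(2+ka)^5e^{-2ka}}{\sqrt M}\Big\}.$$

**Proof.** Inequality (1) gives the first bound, and also the second when $ka<2$. Below we use $k^2\le(ka)^2/\gamma$, which holds because $a^2\ge\rho\ge\gamma$.

Suppose $2\le ka\le\gamma^{-2}$. Apply Theorem 1 with $p=(P_\gamma-1)/(P_\gamma(0)-1)$ and $r=p\,\mathbf 1[t\ge\gamma]$. Since $\psi$ vanishes on $[\gamma,1]$,
$$\mathbb ER(\hat w)\le\frac{16k^2}{\sinh^2(ka_\gamma)\sqrt m}\le\frac{16(ka)^2}{\sinh^2(ka_\gamma)\sqrt M}.$$
Moreover, $\sinh^2a/\sinh^2a_\gamma=(1-\gamma)/(\beta-\gamma)\le1+2\gamma^2$. Convexity of $\sinh$ gives $a\le(1+\gamma^2)a_\gamma$. Thus $ka_\gamma\ge ka-1\ge1$, and the bound follows.

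Suppose $ka>\gamma^{-2}$, and let $\hat w$ solve (6). Put
$$G_0(w)=\max_{\|v\|=1}E_{\mathcal D}[(\gamma-w^\top z)\tau(v^\top z)],\qquad \Delta=\sup_{\|w\|\le1}|G(w)-G_0(w)|.$$
Then $G_0(w^*)\le0$, and (4) with $f=\bar\sigma/\kappa$ gives $\mathbb E\Delta\le Ck^4/\sqrt m$. There are two cases.

1) $G(\hat w)>G(w^*)$. By continuity, $G(\theta w^*)<G(\hat w)$ for some $\theta\in(0,1)$. Every point other than $\hat w$ on the segment from $\hat w$ to $\theta w^*$ has a smaller value of $G$, and so has norm greater than $\beta$. Hence $\|\hat w\|=\beta$ and $\hat w^\top(\theta w^*-\hat w)\ge0$. It follows that $\hat w^\top w^*>\beta^2$ and $\|\hat w-w^*\|^2<1-\beta^2=\gamma^2$. Therefore $R(\hat w)=0$.

2) $G(\hat w)\le G(w^*)$. Then $G_0(\hat w)\le2\Delta$. Take $v=\hat w/\|\hat w\|$, or $v=-w^*$ if $\hat w=0$. Wherever $\tau(v^\top z)>0$ we have $\hat w^\top z\le\beta\rho=\gamma$, so the integrand in $G_0(\hat w)$ is nonnegative. On misclassified points it is at least $\gamma\tau(0)$. Therefore $R(\hat w)\le2\Delta/(\gamma\tau(0))$.

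Since $a<1$ and $ka\ge2$, we have $k\sinh a\le1.2\,ka\le\frac23\sinh ka$. Consequently
$$\gamma\tau(0)=2\beta(\sinh^2ka-k^2\sinh^2a)\ge ce^{2ka}.$$
Finally, $k^4/\sqrt m\le(ka)^4/(\gamma\sqrt M)\le(ka)^5/\sqrt M$. ∎

#### 3.2.2 Non-separable Case

The polynomials above are exponentially large at negative margins, so a few violations can overwhelm them. We now confine the growth to an interval of adjustable length $H$.

**Theorem 3.** *We have $\varepsilon_k(\nu)\le C\min\{\ell B,\ e^{-c\Gamma}/\sqrt M\}$.*

**Proof.** The first bound is (2). For $H\in[\gamma,1]$, put $n=\lceil k/8\rceil$, $s=n\sqrt{\gamma H}$ and
$$x(t)=1+\tfrac12(\gamma-t)(t-\gamma+H),\qquad K(t)=U_{n-1}(x(t))^4,$$
$$I=\int_0^\gamma K,\qquad p(t)=\frac1I\int_t^\gamma K.$$
Then $p$ is nonincreasing, has degree $8n-7\le k$, and satisfies $p(0)=1$ and $p(\gamma)=0$.

If $t\in[-1,1]$ lies outside $(\gamma-H,\gamma)$ at distance $u$, then $0\le x\le1-uH/2$. The bound $|U_{n-1}(x)|\le\min\{n,(1-x^2)^{-1/2}\}$ gives $K\le\min\{n^4,4/(uH)^2\}$. The integral of this majorant over $u>0$ is $4n^2/H$.

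Inside the interval, write $x=\cosh y$ with $0\le y\le H/2$. Here $U_{n-1}(x)=\sinh ny/\sinh y$, which increases with $y$ and is at most $ne^{ny}$. So $K\le n^4e^{2nH}$. On $[\gamma/4,3\gamma/4]$ we have $x-1\ge\gamma H/32$, hence $y\ge\sqrt{\gamma H}/5$ and $U_{n-1}(x)\ge cne^{s/6}$. Thus $I\ge c\gamma n^4e^{2s/3}$, and
$$|p'|\le Ce^{-2s/3}/\gamma\quad\text{on }[-1,\gamma-H]\cup[\gamma,1],\tag{7}$$
$$p(-1)-1\le\frac{4n^2/H+Hn^4e^{2nH}}I\le Cs^{-2}e^{4nH-2s/3}.\tag{8}$$

First take $H=\gamma$, and let $\psi$ be $p$ clipped to $[0,1]$. Then $\psi\le\mathbf 1[t<\gamma]$. Theorem 1 and (7) give $\varepsilon_k(\nu)\le Ce^{-kγ/12}/\sqrt M$. This suffices if $h<8\gamma$ or $\Gamma<23$. We may therefore assume $h\ge8\gamma$ and $\Gamma\ge23$, and in particular $kh\le L$.

If $\nu>1/M$, then $\Gamma\le kh\le L=\ell$. So $\ell B\le Ce^{-\Gamma/4}/\sqrt M$, and (2) suffices.

If $\nu\le1/M$, take $H=h/8$ and $r=p\,\mathbf 1[t\ge\gamma]$. Now $s\ge\Gamma/23\ge1$ and $4nH\le L/2$. By (8),
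$$E_{\mathcal D}\psi(w^{*\top}z)\le\mathrm{opt}\cdot p(-1)\le\mathrm{opt}+C\sqrt\nu\,e^{-2s/3}.$$
Since $\sqrt\nu\le1/\sqrt M$, Theorem 1 and (7) complete the proof. ∎

### 3.3 Analysis

A lower bound needs distributions that have identical moments and are also hard to distinguish from examples. We obtain them by adding a small atom and cancelling its moments with an extrapolation rule along a line. This works because a polynomial restricted to a line is a univariate polynomial of no greater degree.

In every construction, $y$ is uniform and independent of $z$, so the labels carry no extra information. The distributions are defined on finite sets of indices, each naming a point $z$. We let the learner see the indices, which can only help it. The following lemma is a form of Assouad's method [1].

**Lemma 1.** *Let $\mathcal D_0$ be a distribution on a finite set. For $i\le n$ and $j\le N$, let $\mu_{ij}$ be signed measures of total mass zero, with disjoint supports for different $i$. Suppose $\mathcal D_0+\mu_{ij}\ge0$ and*
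$$\sum\big(\sqrt{\mathcal D_0+\mu_{ij}}-\sqrt{\mathcal D_0}\big)^2\le\frac1{4Nm},\tag{9}$$
*where the sum runs over the finite set. Draw $J$ uniformly from $\{1,\dots,N\}^n$, and draw $S$ from $\mathcal D_J=\mathcal D_0+\sum_i\mu_{iJ_i}$. Let $A_{ij}$ be events determined by $S$ and independent randomness, such that for each $i$ at least one $A_{ij}$ always occurs. Then $\sum_i\Pr(A_{iJ_i})\ge n/(4N)$.*

**Proof.** Fix $i$ and the other coordinates of $J$. Let $Q_j$ be the law of the experiment when $J_i=j$, and $Q_0$ its law when the $i$-th perturbation is omitted. Squared Hellinger distance is subadditive over products, so $\|\sqrt{Q_j}-\sqrt{Q_0}\|_2^2\le1/(4N)$. The triangle inequality gives $Q_0(A_{ij})\le2Q_j(A_{ij})+1/(2N)$. Summing over $j$ gives $\sum_jQ_j(A_{ij})\ge1/4$. Now average over $J$ and sum over $i$. ∎

To check (9), we use $(\sqrt{x+y}-\sqrt x)^2\le\min\{|y|,y^2/x\}$. When all $\mathcal D_J$ share their first $k$ moments, the output $\hat w$ is determined by $S$ and independent randomness, as the lemma requires.

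**Theorem 4.** *For every $\eta\in(0,1]$,*
$$\varepsilon_k(0)\ge\frac{\eta^3}{1152}\min\Big\{\frac1M,\ \frac{e^{-2(1+\eta)ka}}{\sqrt M}\Big\}.$$

**Proof.** Put $N=1+\lceil1/\eta\rceil\le3/\eta$, $n=\lceil\eta/(4\gamma^2)\rceil$ and $\beta_n=\sqrt{1-n\gamma^2}\ge1/\sqrt2$. Take a unit vector $e_0$ and $n$ mutually orthogonal subspaces of dimension $N-1$, all orthogonal to $e_0$. In the $i$-th subspace, let the unit vectors $u_{i1},\dots,u_{iN}$ form a regular simplex centered at zero. Define
$$w_J=\beta_ne_0+\gamma\sum_iu_{iJ_i},\qquad z_{ij}(t)=(1-t)u_{ij}+te_0\quad(0\le t\le1).$$
Then $\|w_J\|=1$ and $w_J^\top u_{iJ_i}=\gamma$. Also $w_J^\top z_{ij}(t)\ge t\beta_n-(1-t)\gamma/(N-1)$. This is at least $\gamma$ for $t\ge b$, where
$$\frac b{1-b}=\frac N{N-1}\cdot\frac\gamma{\beta_n-\gamma}.$$
Since $\beta-\beta_n\le\eta/6$ and $\beta_n-\gamma\ge1/6$, we have $\sinh^2a_b\le(1+\eta)^2\sinh^2a$. Hence $a_b\le(1+\eta)a$. By (D), the point $0$ has an extrapolation rule $\lambda$ on $[b,1]$ with total variation $W\le e^{2(1+\eta)ka}$.

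Let $\mathcal D_0$ place the measure $|\lambda|/(nNW)$ on each segment $z_{ij}$. Let $\mu_{ij}$ be the measure $\theta(\delta_0-\lambda)/(nNW)$ on that segment, where
$$\theta=\frac\eta{32}\min\Big\{\frac WM,\frac1{\sqrt M}\Big\}.$$
Every $\mathcal D_J$ is separated by $w_J$ with margin $\gamma$, and has the same first $k$ moments as $\mathcal D_0$. The left side of (9) is at most
$$\frac{\theta/W+\theta^2}{nN}\le\frac\eta{16MnN}\le\frac1{4Nm}.$$

Let $A_{ij}=\{\hat w^\top u_{ij}\le0\}$. For each $i$ one of these events occurs, because $\sum_ju_{ij}=0$. Each event $A_{iJ_i}$ contributes $\theta/(nNW)$ to the error. Lemma 1 gives an average error of at least $\theta/(4N^2W)$, which proves the claim. ∎

With $\eta=1/(2+ka)$, Theorem 4 matches Theorem 2 up to a factor polynomial in $2+ka$. The next result shows that the exponent in Theorem 3 has the right order.

**Theorem 5.** *If $\gamma\le1/32$, then $\varepsilon_k(\nu)\ge c\min\{B,\ e^{-48\Gamma}/\sqrt M\}$.*

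**Proof.** Put $b=4\gamma$ and $F=[-1,-b]\cup[b,1]$. We first find an extrapolation rule $\lambda$ for $0$ on $F$ such that
$$|\lambda|(F)\le W,\qquad |\lambda|([-1,-b])\le\nu W,\qquad\text{where }W=e^{48\Gamma}.\tag{10}$$
If $L/k\ge1/2$, a rule on $[b,1]$ suffices, since $2ka_b\le6\Gamma$.

Otherwise put $H=\max\{4b,L/k\}\le\min\{1/2,16h\}$. Let $p$ have degree at most $k$, with $|p|\le1$ on $[b,1]$ and $|p|\le1/\nu$ on $[-1,-b]$. The set $F$ is the preimage of $[-1,1]$ under $x(\zeta)=(1+b^2-2\zeta^2)/(1-b^2)$. The Bernstein–Walsh inequality [15] therefore gives, for complex $\zeta$,
$$\ln|p(\zeta)|\le L+\frac k2\operatorname{arcosh}\frac{|x-1|+|x+1|}2\le L+k\sqrt{\frac{b^2+|\zeta|^2}{1-b^2}}.$$
Substitute $\zeta=b+H(1-\cosh\xi)/2$. On $\operatorname{Re}\xi=0$ we have $|p|\le1$. On $\operatorname{Re}\xi=1$ we have $|\zeta|\le1.6H$, so $\ln|p|\le L+2kH\le3kH$. The point $\zeta=0$ corresponds to a real $\xi$ with $0<\xi\le2\sqrt{b/H}\le1$. The three-lines theorem gives $\ln|p(0)|\le6k\sqrt{bH}\le48\Gamma$, and (D) gives (10).

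Now let $n=\lfloor1/(4\gamma^2)\rfloor\ge1/(8\gamma^2)$. For orthonormal $e_0,\dots,e_n$ and signs $j,J_i$, define
$$z_{ij}(t)=\frac{te_0+je_i}{\sqrt2},\qquad w_J=\frac{e_0}{\sqrt2}+\sqrt2\,\gamma\sum_iJ_ie_i.$$
Then $\|w_J\|\le1$ and $w_J^\top z_{ij}(t)=t/2+\gamma jJ_i$. Let $\tilde\lambda$ be the reflection about zero of the restriction of $|\lambda|$ to $[-1,-b]$. Define a probability measure $\omega$ by taking
$$\frac{|\lambda|+2\tilde\lambda}{8W}+\frac\nu2\delta_0$$
and placing the remaining mass at $1$. Let $\mathcal D_0$ place $\omega/(2n)$ on each line $z_{ij}$. Let $\mu_{ij}$ be $q(\delta_0-\lambda)/(2n)$ on that line, where
$$q=\min\Big\{\frac B{128},\frac1{32W\sqrt M}\Big\}.$$
All $\mathcal D_J$ are distributions with the same first $k$ moments. Condition (9) holds because its left side is at most
$$\frac{8q^2W^2+\min\{q,2q^2/\nu\}}{2n}\le\frac1{64Mn}\le\frac1{8m}.$$

Every classifier errs on at least one of the antipodal points $z_{ij}(t)$ and $z_{i,-j}(-t)$. Under $\mathcal D_J$, the vector $w_J$ errs on the lighter point of each pair and has margin at least $\gamma$ on the heavier one. For $t\ne0$, this is what the term $2\tilde\lambda$ ensures. Hence $\mathrm{opt}\le R(w_J)\le3\nu/16+\nu/4\le\nu$, and
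$$R(\hat w)-\mathrm{opt}\ge\frac q{2n}\sum_i\mathbf 1[\hat w^\top z_{iJ_i}(0)\le0].$$
By Lemma 1 with $N=2$, the average of the right side is at least $q/16$. ∎

## 4 Threshold Study

We now compare order-$k$ learners with learners that have only the sample. Section 4.1 reads off the thresholds from Section 3, and Section 4.2 finds the leading constant under noise.

### 4.1 When Moments Start to Help

**Theorem 6.** *(a) Let $k^*=\ln M/(4a)$ and $0<\eta<1$. Then, with $C_\eta$ depending only on $\eta$,*
$$k\le(1-\eta)k^*\ \Rightarrow\ \varepsilon_k(0)\ge\frac{\eta^3}{1152M},\qquad k\ge(1+\eta)k^*\ \Rightarrow\ \varepsilon_k(0)\le\frac{C_\eta}{M^{1+\eta/4}}.$$
*(b) Let $\gamma\le1/32$ and $k^\circ=\max\{\ell/\sqrt\gamma,\ \ell^2/(\gamma L)\}$. Then*
$$k\le ck^\circ\ \Rightarrow\ \varepsilon_k(\nu)\ge cB,\qquad k\ge Ck^\circ\ \Rightarrow\ \varepsilon_k(\nu)\le CB\sqrt{\nu+1/M}.$$

**Proof.** For (a), use $e^{-2k^*a}=M^{-1/2}$ in Theorems 2 and 4, absorbing the polynomial factor into the exponential. For (b), note that
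$$\Gamma=\max\big\{k\gamma,\ \min\{k\sqrt\gamma,\sqrt{k\gamma L}\}\big\}$$
equals $\ell$ at $k=k^\circ$, and that $\Gamma/\sqrt k$ is nondecreasing. Apply Theorems 3 and 5 with $B\asymp e^{-\ell/2}/\sqrt M$. ∎

For example, at $M=10^4$ the value of $k^*$ is about $7$ for $\gamma=0.1$ and about $23$ for $\gamma=0.01$. For the two moments used by LDM, Theorems 4 and 5 give $\varepsilon_2(0)\ge c/M$ and $\varepsilon_2(\nu)\ge cB$ for all $M\ge1$.

Part (b) also shows that violations too rare to be sampled still matter. Let $\nu=M^{-\alpha}$ with $\alpha>1$ fixed, so that a large sample typically contains no violation. The threshold is nevertheless of order $\ln M/(\alpha\gamma)$ as long as $\alpha\le\gamma^{-1/2}$.

### 4.2 The Leading Constant under Noise

We use an explicit logarithmic potential. For $-1<b_0<b_1<1$, put $F=[-1,b_0]\cup[b_1,1]$. By Stieltjes inversion, the branch of
$$\sqrt{\frac{\zeta-b_0}{(\zeta-b_1)(\zeta^2-1)}}$$
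that behaves like $1/\zeta$ at infinity is the Cauchy transform of a probability measure $\mu$ on $F$. Its boundary values are imaginary on $F$ and negative on $(b_0,b_1)$.

The function $V(\zeta)=\int\ln|\zeta-t|\,d\mu(t)+\text{const}$ is continuous. It is therefore constant on each component of $F$ and strictly decreasing between them. Normalize it to vanish on $[b_1,1]$. Its value on $[-1,b_0]$ is
$$\Phi=\int_{b_0}^{b_1}\sqrt{\frac{t-b_0}{(b_1-t)(1-t^2)}}\,dt,\qquad 1\le\frac{\Phi}{\pi(b_1-b_0)/2}\le\frac1{\sqrt{1-\max\{b_0^2,b_1^2\}}}.\tag{11}$$
Two standard facts apply [15].

**(V1)** If $\deg p\le k$ and $|p|\le e^{kV}$ on $F$, then $|p|\le e^{kV}$ everywhere. This is the maximum principle for $\ln|p|-kV$.

**(V2)** There are real polynomials $K_j$ of degree $j$ with $\ln|K_j|\le jV+o(j)$ uniformly on $[-1,1]$, and $\ln|K_j|=jV+o(j)$ locally uniformly on $(b_0,b_1)$. To obtain them, put the zeros at the quantiles of $\mu$ and use weak convergence and the principle of descent.

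**Theorem 7.** *Fix $\gamma\le1/32$, $0<\alpha\le1$ and $0<\eta<1$, and let $\nu=m^{-\alpha}$. There is $c'>0$ such that, for all large $m$,*
$$k\le(1-3\gamma)\frac{\ln(1/\nu)}{\pi\gamma}\ \Rightarrow\ \varepsilon_k(\nu)\ge\frac1{256}\sqrt{\frac\nu m},$$
$$k\ge(1+\eta)\frac{\ln(1/\nu)}{\pi\gamma}\ \Rightarrow\ \varepsilon_k(\nu)\le m^{-c'}\sqrt{\frac\nu m}.$$

**Proof.** *Lower bound.* By monotonicity, take $k$ as large as allowed, so that $k\to\infty$. Put $b_0=-2\rho^2$, $t_0=-\rho^2$ and $b_1=\rho$. By (11),
$$\Phi\le\frac{\pi\gamma}2\cdot\frac{1+2\rho}{\sqrt{1-2\gamma^2}}\le\frac{\pi\gamma}{2(1-3\gamma)},$$
so $e^{k\Phi}\le\nu^{-1/2}$. By (V1) and (D), the point $t_0$ has an extrapolation rule $\lambda$ on $F$ with $\int e^{kV}d|\lambda|\le e^{kV(t_0)}$.

Let $\lambda_{\rm left}$ and $\lambda_{\rm right}$ be the restrictions of $|\lambda|$ to the two components of $F$. The mass of $\lambda_{\rm right}$ is at most $\nu^{-1/2}$. Since $V(t_0)<\Phi$, the mass of $\lambda_{\rm left}$ is at most $1/2$ for large $m$. Define a probability measure $\omega$ by taking
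$$\nu\delta_{-1}+\frac\nu4(\delta_{t_0}+\lambda_{\rm left})+\frac{\sqrt\nu}4\lambda_{\rm right}$$
and placing the remaining mass, which exceeds $\nu$, at $1$.

In the plane, let $\mathcal D_0$ place $\omega/2$ on each of the lines $z_1(t)=(\beta t,\gamma)$ and $z_2(t)=(\gamma,\beta t)$. Obtain $\mathcal D_j$ by adding $q(\delta_{t_0}-\lambda)/2$ on line $j$, where $q=\sqrt{\nu/m}/8\le\nu/8$. The first $k$ moments are unchanged, and the left side of (9) is at most $5q^2/\nu\le1/(8m)$.

Consider the disjoint cones
$$\mathcal C_1=\{w:|w_2|<\rho w_1\},\qquad \mathcal C_2=\{w:|w_1|<\rho w_2\}.$$
Under $\mathcal D_j$, the coordinate vector $e_{3-j}$ shows that $\mathrm{opt}\le\omega([-1,t_0])/2\le11\nu/16$. We now bound the error of the vectors outside $\mathcal C_{3-j}$.

- A vector in $\mathcal C_j$ errs on $z_j(t)$ for every $t\le t_0$. Its error is at least $\omega([-1,t_0])/2+q/4$.
- A vector in neither cone errs on an endpoint of each line. Its error is at least $\nu$.

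So the excess is at least $q/4$ whenever $\hat w\notin\mathcal C_{3-j}$. This event occurs for at least one $j$. Lemma 1 with $n=1$ and $N=2$ gives $\varepsilon_k(\nu)\ge q/32$.

*Upper bound.* Here $O(\cdot)$ may depend on $\gamma,\alpha,\eta$. Choose $\delta\in(0,\gamma/4)$ with $(1+\eta)(1-\delta)(1-3\delta/\gamma)>1+\eta/2$. Put $b_0=2\delta$, $b_1=\gamma-\delta$ and
$$K(t)=K_j(t)^2\Big(1-\frac{(t-2\delta)^2}4\Big)^{j'},\qquad j=\Big\lfloor\frac{(1-\delta)(k-1)}2\Big\rfloor,\quad j'=\Big\lfloor\frac{\delta(k-1)}2\Big\rfloor.$$
Integrating just to the right of $2\delta$ and using (V2), we get $I:=\int_{-1}^1K\ge e^{(1-\delta)k\Phi-o(k)}$. By (V2) and (11), for large $m$,
$$K/I\le e^{-\delta^3k/8+o(k)}\ \text{ on }[-1,\delta],\qquad K/I\le\nu^{1/2+\eta/4}\ \text{ on }[\gamma-\delta,1].$$
Put $\vartheta=e^{-\delta^3k/10}$ and $p(t)=(1-\vartheta)I^{-1}\int_t^1K$, a polynomial of degree at most $k$. On $[-1,\delta]$ we have $\vartheta\le1-p\le2\vartheta$ and $|p'|,|p''|\le\vartheta$, the last by Markov's inequality for polynomials.

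Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[\delta,\infty)$. Run (5) with $r=g-f$, where
$$f(t)=(1-p(t))\chi(t),\qquad g(t)=p(t)\chi(\gamma-t).$$
Then $\mathbf 1[t\le0]\le\psi\le\mathbf 1[t<\gamma]$ and $0\le f\le4\vartheta\psi$. The function $g$ is $O(\nu^{1/2+\eta/4})$-Lipschitz. Write $\Psi(w)=E_{\mathcal D}\psi(w^\top z)$. Comparing the objective at $\hat w$ and $w^*$ gives
$$\Psi(\hat w)-\mathrm{opt}\le(E_{\mathcal D}-E_S)f(\hat w^\top z)+Z,\tag{12}$$
where
$$Z=|(E_{\mathcal D}-E_S)f(w^{*\top}z)|+2\sup_{\|w\|\le1}|(E_{\mathcal D}-E_S)g(w^\top z)|.$$
A variance bound and (3) give $\mathbb EZ=O\big((\vartheta+\nu^{\eta/4})\sqrt{\nu/m}\big)$.

For the other term we use [16, Theorem 1] in the following form. Let $\varphi\ge0$ be a function on $\mathbb R$ that is bounded by $O(1)$ and has an $O(1)$-Lipschitz derivative. Put $A=\ln^3m/m$. Then with probability $1-m^{-2}$, every $\|w\|\le1$ satisfies
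$$(E_{\mathcal D}-E_S)\varphi(w^\top z)\le O\Big(\sqrt{A\,E_S\varphi(w^\top z)}+A\Big).$$
We may replace $E_S$ by $E_{\mathcal D}$ on the right, since the left side is negative when the sample average is the larger one.

The function $f/\vartheta$ extends to such a $\varphi$, because at $-1$ it has value $1$ and slope at most $1$ in absolute value. With $X=\max\{\Psi(\hat w)-\mathrm{opt},0\}$, inequality (12) becomes
$$X\le Z+O\big(\vartheta\sqrt{A(X+\nu)}+\vartheta A\big).$$
Hence $X\le2Z+O(\vartheta\sqrt{A\nu}+\vartheta A)$ with probability $1-m^{-2}$. Now $R\le\Psi\le1$ and $\nu\ge1/m$, while $\vartheta$ and $\nu^{\eta/4}$ are bounded by negative powers of $m$. Taking expectations proves the claim. ∎

## 5 Related Work

Gao and Zhou [6] bounded the error of boosting in terms of margin statistics, which motivated LDM [19] and its successor [20]. Qian et al. [13] used the semi-variance and asked for more effective statistics. These methods are functions of the sample, so the classical lower bounds [5] apply to them. The sharp results of Hanneke and Kontorovich [7] and of Larsen and Schalburg [9] also concern the sample alone. Our lower bounds keep the classical rates against learners that know many moments exactly, and our upper bounds go below those rates once the threshold is passed.

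Dagan and Feldman [4] gave the closest earlier lower bound. To study non-interactive learning, they constructed large-margin distributions with conflicting labels and nearly $\gamma^{-2/5}$ matching moments. Their learner sees no raw examples, and a few examples would distinguish their distributions. Ours must also be close in Hellinger distance, which produces the factor $1/\sqrt M$ and the thresholds. The duality between moment matching and polynomial approximation is classical; see Wu and Yang [18] for a statistical use. The simplex in Theorem 4 is a Helly-type obstruction of the kind studied by Bousquet et al. [3].

Klivans and Servedio [8] used Chebyshev polynomials of degree about $\gamma^{-1/2}$ in margin-based learning, and Birnbaum and Shalev-Shwartz [2] used polynomial approximation for noisy data. Control variates, whose error is an approximation error times $m^{-1/2}$, are standard in Monte Carlo integration [12]. Testing a linear inequality against nonnegative polynomial weights, as in (6), follows Lasserre [10]. To our knowledge, the joint minimax problem for examples and margin moments has not been studied before.

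## 6 Conclusions

LDM combines examples with margin moments, and we have measured what the moments can add in the worst case. Improving the rate takes about $\ln M/(4\sqrt\gamma)$ exact moments on separable data with a small margin, and about $\ln(1/\nu)/(\pi\gamma)$ in the noise regime of Theorem 7. These results are consistent with the gains reported for LDM on particular data sets, but they show that such gains do not reflect a better minimax rate.

Some gaps remain. The separable bounds differ by a polynomial in $ka$. The bounds for general $\nu$ differ by a factor $\ell$ and by a constant in the exponent, and the two thresholds in Theorem 7 differ by a factor $1-3\gamma$. We also make no claim that (5) or (6) can be solved efficiently.
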